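\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}

\title{EJR, committee monotonicity and strong support monotonicity
without population increase are incompatible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
S\'anchez-Fern\'andez and Fisteus asked whether an approval-based
multi-winner rule that satisfies extended justified representation
(EJR) can be committee monotone, and whether it can satisfy strong
support monotonicity without population increase. We prove that no rule
does both. The theorem allows ties and assumes no symmetry or
efficiency. EJR and committee monotonicity are also incompatible with
the requirement that a winning committee keep winning when a voter who
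approves only of its members joins. On the positive side, we answer a
third question of the same authors. We give an anonymous and neutral
rule that satisfies proportional justified representation and strong
support monotonicity with population increase, and for which a winning
committee can be found in polynomial time. This rule can have many ties.
\end{abstract}

\section{Introduction}

Multi-winner voting rules are used to elect councils, to draw up
shortlists and to decide which items a group of users will be shown. In
many of these settings the committee should reflect the electorate in
proportion. For approval ballots, this is usually formalized by extended
justified representation (EJR)~\cite{jr} or by the weaker proportional
justified representation (PJR)~\cite{pjr}.

A rule should also react sensibly when the election changes.
S\'anchez-Fern\'andez and Fisteus~\cite{sff} studied three axioms of
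this kind:

\begin{itemize}
\item {\bf Committee monotonicity}. Adding a seat does not remove a
winner.
\item {\bf Strong support monotonicity without population increase}
(strong SMWOPI). If a voter adds a set of winners to her ballot, all of
them stay elected.
\item {\bf Strong support monotonicity with population increase} (strong
SMWPI). If a new voter approves of a set of winners and nothing else,
all of them stay elected.
\end{itemize}

Approval Voting and Satisfaction Approval Voting satisfy all three, but
they are not proportional. S\'anchez-Fern\'andez and Fisteus observed
that each proportional rule in their study fails at least one of the
axioms. They proved that this is unavoidable for perfect representation,
a requirement that is NP-hard to meet. They left open whether EJR is
compatible with committee monotonicity, and whether it is compatible
with strong SMWOPI.

Our main result is that {\em no rule satisfies EJR, committee
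monotonicity and strong SMWOPI} (Theorem~\ref{th:main}). Thus the
conflict that they observed is inherent in EJR, and no single rule can
answer both questions positively. The theorem uses their definitions
unchanged and makes no further assumption on the rule. Its proof uses a
very large election, and it does not settle either question on its own.

We then prove a counterpart for new voters. EJR and committee
monotonicity exclude every rule under which the whole winning committee
keeps winning when a fully satisfied voter joins
(Theorem~\ref{th:pop}).

The same authors also asked for a polynomial-time rule that satisfies
strong SMWPI together with EJR or PJR. Their only example with these
axioms was Proportional Approval Voting (PAV), which is NP-hard. We give
two answers. The first is an anonymous and neutral rule that satisfies
PJR. One of its possibly many winning committees can be found in
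polynomial time (Theorem~\ref{th:mq}). The second is a simple resolute
rule that satisfies EJR but depends on the order of the voters
(Theorem~\ref{th:order}). We present these positive results first.

\section{Preliminaries}

An election $\E=(N,C,\A,k)$ consists of voters $N=\{1,\dots,n\}$,
candidates $C$, ballots $\A=(A_1,\dots,A_n)$ with $A_i\subseteq C$, and
a committee size $1\le k\le |C|$. We write $(\A,k)$ when $N$ and $C$ are
clear. A rule $R$ maps each election to a non-empty set $R(\E)$ of
winning committees of size $k$. It is {\em resolute} if there is always
just one. It is {\em anonymous} if the order of the ballots is
irrelevant, and {\em neutral} if renaming the candidates renames the
winning committees accordingly.

For $S\subseteq C$, let $N(S)$ be the set of voters who approve of some
member of $S$. For $V\subseteq N$, let $A(V)=\bigcup_{i\in V}A_i$. The
{\em utility} of voter $i$ for a committee $W$ is $|A_i\cap W|$.

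\begin{definition}[\cite{jr,pjr}]
For $\ell\in\{1,\dots,k\}$, a group $V\subseteq N$ is {\em
$\ell$-cohesive} if $|V|\ge \ell n/k$ and its members approve of at
least $\ell$ common candidates. A committee $W$ provides {\em EJR} if
every $\ell$-cohesive group has a member with utility at least $\ell$.
It provides {\em PJR} if $|W\cap A(V)|\ge\ell$ for every $\ell$-cohesive
group $V$. A rule satisfies EJR or PJR if all its winning committees
provide it.
\end{definition}

For a non-empty set $G\subseteq C$, the election $\E_{\Delta G}$ is
obtained by appending a voter $n+1$ with ballot $G$. If
$A_i\cap G=\emptyset$, the election $\E_{i+G}$ is obtained by replacing
$A_i$ with $A_i\cup G$.

\begin{definition}[\cite{sff}]
A rule $R$ satisfies {\em strong SMWPI} if the following hold for all
$\E$ and $G$, with $\E'=\E_{\Delta G}$:
\begin{enumerate}
\item[(i)] if some committee in $R(\E)$ contains $G$, then so does some
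committee in $R(\E')$;
\item[(ii)] if every committee in $R(\E)$ contains $G$, then so does
every committee in $R(\E')$.
\end{enumerate}
It satisfies {\em strong SMWOPI} if (i) and (ii) hold with
$\E'=\E_{i+G}$ for every voter $i$ with $A_i\cap G=\emptyset$.
\end{definition}

\begin{definition}[\cite{efss}]
A rule $R$ is {\em committee monotone} if, for all $\A$ and $k<|C|$,
every committee in $R(\A,k)$ is contained in one in $R(\A,k+1)$, and
every committee in $R(\A,k+1)$ contains one in $R(\A,k)$.
\end{definition}

We also use a strengthening of part (i) of strong SMWPI. It is shown
in~\cite{sff}, in the course of proving strong SMWPI, that all counting
rules have this property. These include PAV.

\begin{definition}
A rule $R$ {\em preserves committees} if $W\in R(\E)$ and
$\emptyset\ne G\subseteq W$ imply $W\in R(\E_{\Delta G})$.
\end{definition}

\section{Support monotonicity}

A new voter raises the quota $n/k$ even if she is fully satisfied. This
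weakens the claims of all other voters.

\begin{example}
\label{ex:hare}
Let $k=2$ and $C=\{a,b,c\}$, with ballots $\{a\}$ and $\{b\}$. Only
$\{a,b\}$ provides PJR. After a voter with ballot $\{a,b\}$ joins,
$\{a,c\}$ provides PJR too. Hence the rule that outputs all PJR
committees fails strong SMWPI.
\end{example}

We replace $n/k$ with a quota that does not move in such cases. The {\em
maximin support}~\cite{mms} of a set $D\subseteq C$ is
\[
\sigma(D)=\min_{\emptyset\ne S\subseteq D}\frac{|N(S)|}{|S|},
\qquad \sigma(\emptyset)=\infty .
\]
It does not decrease when candidates are removed from $D$. Suppose that
each voter splits one vote among the members of $D$ that she approves
of. By the max-flow min-cut theorem, $\sigma(D)$ is the largest amount
that all members can receive simultaneously. It can therefore be
computed by linear programming.

{\bf Maximin Quota rule (MQ)}. Let $\tau=\max\{\sigma(D):|D|=k+1\}$,
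with $\tau=0$ if $|C|=k$. An {\em objection} to a committee $W$ is a
candidate $c\notin W$ together with a group $V\subseteq N(\{c\})$ such
that
\[
|V|>\tau\cdot\bigl(|W\cap A(V)|+1\bigr).
\]
MQ outputs all committees of size $k$ to which there is no objection.

\begin{lemma}
\label{lem:extend}
If $(c,V)$ is an objection to $W$, and $D\subseteq W$ has
$\sigma(D)>\tau$, then $\sigma(D\cup\{c\})>\tau$.
\end{lemma}

\begin{proof}
It is enough to consider sets $S\subseteq D\cup\{c\}$ that contain $c$.
Let $S_1=S\cap A(V)$ and $S_2=S\setminus S_1$. Then $c\in S_1$ and
$|S_1|\le|W\cap A(V)|+1$. No voter in $V$ approves of a member of $S_2$,
and $S_2\subseteq D$. Hence
$|N(S)|\ge|V|+|N(S_2)|>\tau|S_1|+\tau|S_2|=\tau|S|$.
\end{proof}

\begin{theorem}
\label{th:mq}
MQ is anonymous and neutral, preserves committees, and satisfies PJR and
strong SMWPI. One of its winning committees can be found in polynomial
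time.
\end{theorem}

\begin{proof}
Anonymity and neutrality are clear from the definition.

To find a winning committee, start with $D_0=\emptyset$. Obtain
$D_{t+1}$ from $D_t$ by adding a new candidate that maximizes
$\sigma(D_{t+1})$, and let $W=D_k$. This is the maximin support
method~\cite{mms}, and it runs in polynomial time. Suppose that $(c,V)$
is an objection to $W$. By Lemma~\ref{lem:extend} and induction,
$\sigma(D_t)>\tau$ for every $t\le k$. One more application gives
$\sigma(W\cup\{c\})>\tau$, contrary to the definition of $\tau$. So $W$
wins, and in particular the output of MQ is not empty.

For PJR, note that $\tau\le n/(k+1)$. Let $V$ be $\ell$-cohesive with
$|W\cap A(V)|<\ell$. Some common candidate $c$ of $V$ is outside $W$,
and $|V|\ge\ell n/k>\ell\tau$. So $(c,V)$ is an objection to $W$.

Now let $\sigma'$ and $\tau'$ refer to $\E_{\Delta G}$. Clearly
$\tau'\ge\tau$. If $W$ wins in $\E$ and $G\subseteq W$, the new voter
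cannot take part in an objection to $W$. The old voters have no
objection at the quota $\tau'$, since they had none at $\tau$. Thus MQ
preserves committees, which gives part (i) of strong SMWPI.

For part (ii), suppose that every winning committee of $\E$ contains
$G$. We claim that $\tau'=\tau$. Otherwise some set $Y$ of size $k+1$
has $\sigma'(Y)>\tau$. The new voter approves of no member of
$Y\setminus G$, so $\sigma(Y\setminus G)=\sigma'(Y\setminus G)>\tau$.
Extend $Y\setminus G$ to an inclusion-maximal set $D$ with
$\sigma(D)>\tau$. The definition of $\tau$ gives $|D|\le k$. Take any
committee $W\supseteq D$ of size $k$. By Lemma~\ref{lem:extend} and
maximality, $W$ wins in $\E$. It therefore contains both $G$ and
$Y\setminus G$, which is impossible because $|Y|=k+1$.

Since $\tau'=\tau$, every objection in $\E$ is still an objection in
$\E_{\Delta G}$. Hence every winning committee of $\E_{\Delta G}$ wins
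in $\E$ and contains $G$.
\end{proof}

The algorithm never computes $\tau$, and we do not claim that one can
decide in polynomial time whether a given committee wins. The axiom is
satisfied by the whole set of winning committees, not by the algorithm's
selection from it. This set can be large. For instance, if $k+1$ voters
approve of $k+1$ different single candidates, then every committee wins.

If anonymity is not required, a simple argument removes the ties and
gives EJR.

\begin{theorem}
\label{th:order}
Some resolute polynomial-time rule, which depends on the order of the
voters, satisfies EJR and strong SMWPI.
\end{theorem}

\begin{proof}
Fix a deterministic polynomial-time algorithm that finds an EJR
committee~\cite{lspav}. Read the ballots in order, and run the algorithm
on the first one. For each later ballot, keep the current committee if
it contains that ballot. Otherwise run the algorithm on all the ballots
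read so far. Strong SMWPI holds by construction.

It remains to check that a kept committee still provides EJR. If an
$\ell$-cohesive group contains the new voter, then her ballot has at
least $\ell$ members, all of them elected. If it does not contain her,
then it was already $\ell$-cohesive before she arrived.
\end{proof}

\section{Compatibility of axioms}

\begin{theorem}
\label{th:main}
No rule satisfies EJR, committee monotonicity and strong SMWOPI.
\end{theorem}

We build a profile $\A$ with more special candidates $b_f$ than voters.
For each $f$ we also build a profile $\A_f$, which turns into $\A$ when
some voters add $T\cup\{b_f\}$ to their ballots. Here $T$ is a fixed set
of candidates. In $\A_f$, EJR forces $b_f$ into the committee at a
certain size $j$, and it forces $T$ at the larger size $n$. The two
monotonicity axioms then force every $b_f$ into the same committee of
size $n$.

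The difficulty is to force $b_f$, because many other candidates could
represent its supporters. We arrange that almost all of the $j$ seats
are needed elsewhere. Some large groups of voters fall just short of
deserving one more seat, and each of them deserves it together with any
one of several small groups. There are too few seats to satisfy all the
small groups, so the large groups must receive the extra seats.

{\bf Parameters}. Let
\[
r=2^9,\quad q=r^{41},\quad L=r^5,\quad \mu=2q/r^2,\quad w=q/r^4,
\quad B=r^3(r-2).
\]
The number $q$ will be an upper bound on the quota at size $j$.

{\bf Points and blocks}. Let $\mathbb F$ be the field with $r^2$
elements. A {\em point} is an element of $\mathbb F^2$. Split each
column $\{a\}\times\mathbb F$ into $r$ {\em cells} of $r$ points. Assign
$r-2$ labels, called {\em blocks}, to each cell. There are $B$ blocks in
total.

The index $f$ ranges over the $r^{84}$ polynomials of degree at most
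$41$ over $\mathbb F$. The graph $\Gamma_f$ has $r^2$ points, at most
one in each cell. Two different graphs share at most $41$ points.

{\bf The pool}. Let $\mathbb K$ be the field with $r^{32}$ elements.
Choose pairwise disjoint sets $I_\beta\subseteq\mathbb K$ of size
$r^{28}$, one for each block $\beta$. For each
$a\in\bigcup_\beta I_\beta$ and $v\in\mathbb K$, create $r^{18}$ voters
of type $(a,v)$. These $Br^{78}$ voters form the {\em pool}.

Assign to each $f$ a different polynomial $\hat f$ of degree at most $2$
over $\mathbb K$. There are $r^{46}=Lq$ voters whose type is
$(a,\hat f(a))$ for some $a\in I_\beta$. Let $X_{f,\beta}$ consist of
$Lq-\mu+w$ of them, and let $X_f$ be the disjoint union of the sets
$X_{f,\beta}$ over all blocks. Then
\begin{equation}
\label{eq:design}
|X_f|\le BLq
\qquad\text{and}\qquad
|X_f\cap X_{g}|\le 2r^{18}\quad\text{for } f\ne g .
\end{equation}
The number $P=Br^{78}-|X_f|$ does not depend on $f$. Let
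$\kappa=\lfloor (P-w)/q\rfloor$, so that $1\le\kappa<q$.

{\bf Candidates}. There is a set $T$ of $\kappa$ candidates, and there
is a candidate $b_f$ for each $f$. For each $f$, each block $\beta$, and
each point $z\notin\Gamma_f$ in the cell of $\beta$, there is a set
$U_{f,\beta,z}$ of $L$ further candidates. The {\em list} $K_{f,\beta}$
is the union of these sets over $z$. We say that $b_f$ and the members
of the lists $K_{f,\beta}$ have {\em index} $f$.

{\bf Ballots}. The profile $\A$ is as follows.
\begin{itemize}
\item At each point $z$ there are $\mu$ voters. They approve of every
$b_f$ with $z\in\Gamma_f$, and of all the sets $U_{f,\beta,z}$.
\item Every pool voter approves of $T$. Whenever she belongs to
$X_{f,\beta}$, she also approves of $K_{f,\beta}\cup\{b_f\}$.
\item For each $t\in T$, one further voter approves only of $t$.
\end{itemize}
The profile $\A_f$ is obtained by deleting $T\cup\{b_f\}$ from the
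ballots of the voters in $X_f$.

The number of voters is
\[
n=P+B(Lq-\mu+w)+\mu r^4+\kappa<r^{83}.
\]
We have $P<(\kappa+1)q+w$, $(B+1)w\le q$, $\mu(r^4-B)=4rq$ and
$\kappa<q$. Therefore
\begin{equation}
\label{eq:j}
n<jq,\qquad\text{where } j=\kappa+BL+4r+3<n .
\end{equation}
So at size $j$, for any $\ell\le j$, a group of at least $\ell q$ voters
with $\ell$ common candidates is $\ell$-cohesive.

\begin{lemma}
\label{lem:forced}
Every committee that provides EJR for $(\A_f,j)$ contains $b_f$.
\end{lemma}

\begin{proof}
Suppose that $W$ provides EJR and $b_f\notin W$. Call a candidate {\em
foreign} if it has an index other than $f$. Call the $P$ pool voters
outside $X_f$ {\em passive}. They approve of $T$ and otherwise only of
foreign candidates.

{\em Step 1: $W$ has fewer than $8BL$ foreign members.} Let $y$ be their
number, and let $s=\kappa-|W\cap T|$. By~\eqref{eq:j},
\[
y\le j-|W\cap T|\le s+2BL.
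\]
Put $\ell=\kappa-\lfloor s/2\rfloor\ge1$. A passive voter who approves
of fewer than $\lceil s/2\rceil$ foreign winners has utility below
$\ell$. By EJR there are fewer than $\ell q$ such voters. Since
$P\ge\kappa q$, at least $\lfloor s/2\rfloor q$ passive voters approve
of at least $\lceil s/2\rceil$ foreign winners each.

By~\eqref{eq:design}, each foreign candidate is approved by at most
$BLq$ pool voters. Counting approvals gives
\[
\frac{s^2-1}{4}\le\lfloor s/2\rfloor\lceil s/2\rceil\le yBL
\le(s+2BL)BL .
\]
This implies $s<6BL$, and hence $y<8BL$.

{\em Step 2: few pool voters see two indices.} Let $\Phi$ consist of $f$
and the indices of the foreign winners, so that $|\Phi|\le8BL$. Call a
pool voter {\em clean} if she belongs to $X_g$ for at most one
$g\in\Phi$. By~\eqref{eq:design}, the number of pool voters who are not
clean is at most
\[
|\Phi|^2r^{18}\le64B^2L^2r^{18}<64r^{36}\le w .
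\]

{\em Step 3: the passive voters use about $\kappa$ seats.} At least
$P-w\ge\kappa q$ passive voters are clean, and they all approve of $T$.
So one of them has utility at least $\kappa$. Outside $T$, the winners
that she approves of lie in a single set $K_{g,\beta}\cup\{b_g\}$ with
$g\ne f$. Hence there is a foreign list $K^*$ with
\begin{equation}
\label{eq:T}
|W\cap(T\cup K^*)|\ge\kappa-1 .
\end{equation}
If she approves of no foreign winner, any foreign list will do. Among
the points, the members of $K^*$ are approved in just one cell, which we
call the {\em exceptional cell}.

{\em Step 4: each block uses at least $L-1$ seats.} Let
$a_\beta=|W\cap K_{f,\beta}|$. At least $Lq-\mu\ge(L-1)q$ voters of
$X_{f,\beta}$ are clean. All of them approve of $K_{f,\beta}$, and each
has utility exactly $a_\beta$. So EJR gives $a_\beta\ge L-1$.

Let $W^\circ$ consist of the members of $W$ outside $T$, outside $K^*$
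and outside all the lists $K_{f,\beta}$. From~\eqref{eq:j}
and~\eqref{eq:T},
\begin{equation}
\label{eq:rest}
|W^\circ|\le BL+4r+4-\sum_\beta a_\beta .
\end{equation}
In particular, $|W^\circ|\le B+4r+4\le r^4=L/r$.

{\em Step 5: in each cell other than the exceptional one, the blocks use
at least $(r-2)L$ seats in total.} Suppose that this fails for some such
cell. Then one of its blocks $\beta$ has $a_\beta=L-1$. Choose $r-1$
points of the cell that are outside $\Gamma_f$.

For each chosen point $z$, the voters at $z$ and the clean voters of
$X_{f,\beta}$ together number at least $Lq$. They all approve of
$U_{f,\beta,z}$, so they form an $L$-cohesive group. The clean voters
have utility $L-1$, so the voters at $z$ have utility at least $L$.
Summing over the chosen points, with one voter from each, gives at least
$(r-1)L$.

On the other hand, a winner in a list $K_{f,\beta'}$ of this cell
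contributes at most one to this sum. A member of $W^\circ$ contributes
at most $r-1$, and all other winners contribute nothing. The sum is
therefore less than $(r-2)L+(r-1)|W^\circ|\le(r-1)L$, a contradiction.

{\em Step 6: the supporters of $b_f$ are left out.} By Steps 4 and 5,
$\sum_\beta a_\beta\ge BL-(r-2)$. So~\eqref{eq:rest} gives
$|W^\circ|\le5r+2$.

The voters at the points of $\Gamma_f$ approve of no member of $T$ or of
a list $K_{f,\beta}$. The list $K^*$ represents at most one of these
points, and each member of $W^\circ$ represents at most $41$ of them.
For $r=512$ we have
\[
r^2-1-41(5r+2)\ge r^2/2 .
\]
Thus at least $\mu r^2/2=q$ voters approve of $b_f$ and have utility
zero. They form a $1$-cohesive group, contrary to EJR.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $R$ satisfies the three axioms. Fix $f$, and consider the
committee size $k=n$, which is less than $|C|$.

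At this size each voter with a non-empty ballot is a $1$-cohesive group
on her own. Hence every committee in $R(\A_f,n)$ contains $T$. By
committee monotonicity, each of these committees also contains a member
of $R(\A_f,j)$. By Lemma~\ref{lem:forced}, it therefore contains $b_f$.

So $G=T\cup\{b_f\}$ is contained in every committee in $R(\A_f,n)$. In
$\A_f$, the ballots of the voters in $X_f$ are disjoint from $G$. Let
these voters add $G$ to their ballots, one at a time. By part (ii) of
strong SMWOPI, $G$ stays in every winning committee at each step. The
final profile is $\A$.

This holds for every $f$. A committee in $R(\A,n)$ must then contain all
$r^{84}$ candidates $b_f$, although $n<r^{83}$.
\end{proof}

The proof uses only part (ii) of strong SMWOPI and only the second half
of committee monotonicity. For population increase, a simpler version of
the construction gives the following result.

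\begin{theorem}
\label{th:pop}
No rule satisfies EJR, is committee monotone and preserves committees.
\end{theorem}

\begin{proof}
We choose new parameters: $p=71$, $L=p^2$, $B=p^2-2p$, $\mu=2p^5$ and
$q=p^6$. The points are the elements of $\mathbb F_p^2$. There is a
candidate $b_f$ for each of the $p^8$ polynomials $f$ of degree at most
$7$. For each $t\in\{1,\dots,B\}$ and each point $z$, there is a set
$U_{t,z}$ of $L$ further candidates. Let $U$ be the union of these sets,
and note that $|U|<q$.

At each point $z$ place $\mu$ voters. They approve of every $b_f$ whose
graph contains $z$, and of $U_{t,z}$ for every $t$. For each $u\in U$
add one voter with ballot $\{u\}$. There are fewer than $p^8$ voters, so
at size $k=|C|-1$ EJR forces all of $U$ into the committee. Thus some
winning committee has the form $C\setminus\{b_f\}$. Let $\Gamma$ be the
graph of this $f$.

For each $t$, add $Lq-\mu$ voters with ballot
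$K_t=\bigcup_{z\notin\Gamma}U_{t,z}$. Since the rule preserves
committees, $C\setminus\{b_f\}$ still wins. The number of voters is now
$BLq+4q+|U|<jq$, where $j=BL+5<k$. By committee monotonicity, some
committee $W$ of size $j$ provides EJR and omits $b_f$.

The voters with ballot $K_t$ are $(L-1)$-cohesive, so
$|W\cap K_t|\ge L-1$ for every $t$. Hence $W$ has at most $B+5$ members
outside $U$. Summing utilities over all points, with one voter from
each, gives at most
\[
j+(p-1)(B+5)<BL+pL=(p^2-p)L .
\]
So at some point $z\notin\Gamma$ the voters have utility below $L$.
Together with the voters whose ballot is $K_t$, they form an
$L$-cohesive group. Therefore $|W\cap K_t|\ge L$ for every $t$.

At most five members of $W$ remain outside the sets $K_t$. Each of them
represents at most seven points of $\Gamma$, and the members of the sets
$K_t$ represent none. So at least $36\mu\ge q$ supporters of $b_f$ have
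utility zero, contrary to EJR.
\end{proof}

Table~\ref{tab:summary} collects our results.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
{\bf Repr.} & {\bf Monotonicity} & {\bf Result} & {\bf Thm.}\\ \hline
EJR & Committee, strong SMWOPI & Impossible & \ref{th:main}\\ \hline
EJR & Committee, preserves committees & Impossible & \ref{th:pop}\\ \hline
PJR & Strong SMWPI & Polynomial time, with ties & \ref{th:mq}\\ \hline
EJR & Strong SMWPI & Polynomial time, not anonymous & \ref{th:order}\\ \hline
\end{tabular}
\caption{\label{tab:summary}Representation and monotonicity. In the
third row, polynomial time refers to finding one winning committee.}
\end{table}

\section{Related Work}

The support monotonicity axioms and the questions studied here are due
to S\'anchez-Fern\'andez and Fisteus~\cite{sff}. Lackner and
Skowron~\cite{book} survey these axioms, and they also list the
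compatibility of EJR and committee monotonicity as an open problem.

The closest impossibility that we know is due to Becker and
Frank~\cite{bf}. They prove that EJR and committee monotonicity are
incompatible with weak Pareto optimality. Theorems~\ref{th:main}
and~\ref{th:pop} make no efficiency assumption. In the other direction,
sequential Phragm\'en is committee monotone and satisfies
PJR~\cite{phragmen}. EJR and committee monotonicity are compatible when
every party can take any number of seats~\cite{apport}.
Peters~\cite{peters} proves that proportionality conflicts with a form
of strategyproofness. As noted in~\cite{sff}, strong SMWOPI does not
imply that axiom.

Papasotiropoulos and Schierreich~\cite{ps} show that finding a winning
committee is NP-hard for every neutral and consistent rule with even
minimal proportionality. This rules out efficient proportional counting
rules unless $\mathrm P=\mathrm{NP}$. Theorem~\ref{th:mq} shows that the
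hardness does not extend from consistency to strong SMWPI. Dong and
Peters~\cite{dp} treat proportionality notions as set-valued rules. They
study robustness to fully satisfied voters, which is a relative of
preserving committees for a fixed electorate.

Maximin support and the greedy algorithm in Theorem~\ref{th:mq} come
from~\cite{mms}, and Lemma~\ref{lem:extend} follows the usual reasoning
behind PJR for such methods. Objections have the form of the violations
of PJR+ defined by Brill and Peters~\cite{bp}. Our contribution there is
the choice of quota and the proof that it yields strong SMWPI. The use
of polynomial graphs as sets with small intersections is
standard~\cite{nw}.

\section{Conclusions and future work}

We have shown that a rule satisfying EJR must give up committee
monotonicity or strong SMWOPI. If it keeps committee monotonicity, it
must also sometimes discard a winning committee when a voter who
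approves only of its members joins. We have also shown that strong SMWPI
and proportionality do not by themselves make it hard to find a winning
committee.

Our arguments leave several questions unanswered. They do not decide
whether EJR is compatible with committee monotonicity alone or with
strong SMWOPI alone. They do not show whether strong SMWPI can replace
the preservation of committees in Theorem~\ref{th:pop}. The elections in
the impossibility proofs are far larger than any real one, and it would
be useful to know the smallest sizes at which the conflicts appear.
Finally, we do not know whether a polynomial-time rule with PJR and
strong SMWPI can be both anonymous and resolute.

\end{document}
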